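# When Drift and Outliers Compound: Minimax Regret for Convex Anomaly Detection Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised detector on a stream must follow changes in normal behaviour while ignoring outliers. Sankararaman, Narayanaswamy, Singh and Song (2022) formalized these goals, argued informally that they conflict, and proposed a heuristic for meeting both with any model class. We determine the minimax regret for convex Lipschitz models against their adversary, with loss measured by the excess mean score. For $d$ parameters, horizon $T$, an integer drift budget $\Phi$ and $\Upsilon$ outliers, it is, within a factor $\log T$,

$$\sqrt T+T^{2/3}\Phi^{1/3}+\Upsilon+\min\Big\{\sqrt{T\Upsilon},\ (d\Upsilon^3)^{1/4}+(dT\Phi\Upsilon)^{1/3}\Big\}.$$

Drift and outliers together can therefore cost polynomially more than the sum of their separate costs. We also determine, up to constants, the minimax excess risk of Lipschitz stochastic convex optimization when an $\eta$ fraction of $n$ samples is adaptively corrupted:

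$$n^{-1/2}+\eta+\min\{\eta^{1/2},(d\eta^3/n)^{1/4}\}.$$

Finally, we give a convex class, learnable at rate $n^{-1/2}$, for which no algorithm is adaptive and robust without knowing the outlier budget.

## 1. Introduction

An anomaly detection (AD) model $\theta$ gives each point $x$ a score $g(\theta,x)$, and is trained to make the mean score of normal data small. On a stream, the normal distribution drifts and some training points are outliers.

Sankararaman et al. (2022) posed this as a sequential estimation problem. Drift is measured in total variation, and an adversary who sees the benign stream alters a limited number of its points. Their analysis concerns Gaussian means. For other model classes they give a heuristic and experiments.

Convex models are the natural next case, and the answer looks predictable. Gradient descent learns them at a dimension-free rate, restarts handle drift, and an outlier changes the cumulative loss by a constant. This suggests regret $\sqrt T+T^{2/3}\Phi^{1/3}+\Upsilon$.

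That prediction is false. A convex model can have many directions that are harmful on the population but happen to be harmless on the sample. A few outliers can draw the learner into one of them. The learner cannot simply ignore weakly supported directions, because rare normal behaviour looks the same, and drift keeps producing new instances of it.

### 1.1. Questions raised by the desiderata

The desiderata of Sankararaman et al. ask for an algorithm that is competitive on stationary data, adaptive to drift and robust to outliers. We ask three questions about them.

1. What do outliers cost on a stationary stream?
2. Is there an inherent trade-off between adaptivity and robustness?
3. Can every batch learner be converted into an algorithm that meets the desiderata?

### 1.2. Main Contributions

- We find the cost of outliers in the batch problem, up to constants (Theorem 6.2(i)). For $d=n$ and $\eta=n^{-1/2}$ the optimal rate is $n^{-3/8}$. Ridge-regularized training gets only $n^{-1/4}$, so we give a new algorithm.
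- We find the minimax regret on streams (Theorem 6.2(ii)) and show that the trade-off is inherent. For $d=\Upsilon=T^{2/3}$ and $\Phi=1$, drift alone or outliers alone cost $T^{2/3}$, while together they cost $T^{7/9}$, up to logarithms.
- We answer the third question negatively, even with unlimited computation (Corollary 4.5).

## 2. Related Work

**Learning under drift.** Barve and Long (1997) and Mazzetto and Upfal (2023) treat classes with uniform convergence. Besbes et al. (2015) obtain the $T^{2/3}$ rate for convex losses by restarting gradient descent. Sankararaman and Narayanaswamy (2023) handle drift and corruption for strongly convex losses.

**Robust online learning.** Van Erven et al. (2021) and Zhang and Cutkosky (2025) obtain an additive cost per outlier for the realized loss. This does not control the population loss when outliers may depend on later samples.

**Robust stochastic optimization.** Error $\sqrt\eta$ is familiar when gradients are unbounded but have bounded covariance (Diakonikolas et al., 2019; Gao et al., 2025). Our gradients are bounded, so oblivious contamination costs only $O(\eta)$. For adaptive contamination, two upper bounds follow from earlier work. Stability gives $n^{-1/2}+\sqrt\eta$ (Shalev-Shwartz et al., 2010). The analysis of approximate empirical minimizers by Carmon et al. (2024) gives $n^{-1/2}+\eta+d/n$, up to logarithms. To our knowledge the optimal rate was unknown.

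**Adaptive and oblivious adversaries.** These are equivalent up to a polynomial in the sample size and the logarithm of the domain size (Blanc and Valiant, 2025). Separations are known for mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025).

**Borrowed tools.** Our lower bounds use Feldman's (2016) hinge functions on nearly orthogonal vectors. Lemma 9.1 is the decomposition of Carmon et al. The first step of our algorithm is the regularized exponential mechanism of Gopi et al. (2022). Limiting overfitting by limiting information follows Dwork et al. (2015).

## 3. Problem Setting

### 3.1. Notations and Definitions

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $Pf=\mathbb E_{X\sim P}f(X)$.

**Definition 3.1 (Convex model class).** Let $\mathcal X$ be a countable set and $\Theta$ the closed unit ball of $\mathbb R^d$. A convex model class is a map $g:\mathbb R^d\times\mathcal X\to\mathbb R$ that is convex and 1-Lipschitz in $\theta$, normalized by $g(0,x)=0$. Put

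$$F_P(\theta)=Pg(\theta,\cdot),\qquad \mathcal E_P(\theta)=F_P(\theta)-\min_\Theta F_P .$$

On $\Theta$, the excess $\mathcal E_P$ lies in $[0,2]$.

**Definition 3.2 (Streams).** A benign stream consists of independent points $\widetilde X_t\sim\mathcal D_t$, $t\le T$. Its drift is $\sum_{t\ge2}\mathrm{TV}(\mathcal D_t,\mathcal D_{t-1})$. An $\Upsilon$-corruption of it is any sequence $X$ that differs from $\widetilde X$ in at most $\Upsilon$ positions.

### 3.2. Protocol and Performance Measure

At time $t$ the algorithm observes $X_t$ and outputs $\theta_t\in\Theta$. Its regret is

$$R_T=\sup_{\Upsilon\text{-corruptions }X}\ \sum_{t:\,X_t=\widetilde X_t}\mathcal E_{\mathcal D_t}(\theta_t).$$

Let $R^*=\sup_g\inf_{\mathcal A}\sup_{\mathcal D}\mathbb E R_T$, where $\mathcal A$ ranges over algorithms and $\mathcal D$ over streams with drift at most $\Phi$. Throughout, $\Phi,\Upsilon\in\{0,1,\dots,T\}$.

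In the *batch problem*, the adversary inspects $n$ i.i.d. points from $P$ and replaces at most $k=\eta n$ of them. We write $\mathcal E^*$ for the corresponding minimax expected excess.

Sankararaman et al. use the distance from $\theta_t$ to the set of minimizers as their loss. This distance is at least the excess, so our lower bounds apply to it. Without curvature it cannot be made small even from clean i.i.d. data: take $g(\theta,x)=x\theta_1$ with $\mathbb EX$ near zero. This is why we use the excess.

### 3.3. Formalizing the desiderata

The following is their Definition 3.6, applied to our loss.

**Definition 3.3.** An algorithm is *adaptive and robust* if for all $\rho,c<1$ there is $\beta<1$ such that $\mathbb ER_T=o(T^\beta)$, uniformly over streams with drift at most $T^\rho$ and at most $T^c$ outliers.

## 4. Lower Bounds

All lower bounds allow randomized algorithms with private coins. Proofs are in Section 8.

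**Proposition 4.1.** $R^*\gtrsim\sqrt T+T^{2/3}\Phi^{1/3}+\Upsilon$ and $\mathcal E^*\gtrsim n^{-1/2}+\eta$.

These terms are standard. The next result shows that an algorithm must either neglect rare normal behaviour or be misled by outliers.

**Theorem 4.2.** Let $\Upsilon\ge1$ and $\delta\in[\Upsilon/T,1]$. Let $L\le T/\Upsilon$ and $K\ge16\delta T+6$ be positive integers with $16KL\le d$. There is a convex class, depending only on $K$ and $L$, on which every algorithm satisfies at least one of the following.

- (a) On some i.i.d. stream without outliers, $\mathbb ER_T\ge\Upsilon\sqrt L/2048$.
- (b) On some i.i.d. stream with $\Upsilon$ outliers, $\mathbb ER_T\ge\delta T/(128\sqrt L)$.

The same holds for the batch problem with $n=T$ and $k=\Upsilon$, with both bounds divided by $T$.

**Corollary 4.3.** $R^*\gtrsim\min\{\sqrt{T\Upsilon},(d\Upsilon^3)^{1/4}\}$ and $\mathcal E^*\gtrsim\min\{\sqrt\eta,(d\eta^3/n)^{1/4}\}$.

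Drift lets the adversary concentrate its budget in a few periods that look like all the others.

**Theorem 4.4.** If $\Phi\ge1$, then $R^*\gtrsim\min\{\sqrt{T\Upsilon},(dT\Phi\Upsilon)^{1/3}\}/\log(2T)$.

**Corollary 4.5.** There is one convex 1-Lipschitz class on the unit ball of $\ell_2$ with the following property. For all $1\le\Upsilon\le T$, any algorithm with expected regret below $\Upsilon/2048$ on every clean i.i.d. stream has expected regret at least $T/128$ on some i.i.d. stream with $\Upsilon$ outliers. In particular, no algorithm for this class is adaptive and robust.

## 5. A Natural Approach and Where It Fails

### 5.1. Sliding windows with a ridge penalty

Let $\widehat F$ be the mean score on the last $n$ observed points. The *ridge algorithm* outputs the minimizer of $\widehat F(\theta)+\frac\lambda2\|\theta\|^2$ over $\Theta$. Before time $n$ it outputs $0$.

**Theorem 5.1.** Let $\lambda>0$ and $\kappa=\min\{1,12d\ln(3n)/n\}$. The ridge algorithm has batch excess $\lesssim\lambda+\frac1{\lambda n}+\eta+\frac{\kappa\eta}\lambda$, and

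$$\mathbb ER_T\lesssim T\Big(\lambda+\frac1{\lambda n}\Big)+n(1+\Phi)+\Upsilon+\frac{\kappa\Upsilon}\lambda .$$

With $\kappa=1$, both bounds also hold in $\ell_2$.

Thus the class of Corollary 4.5 is learnable at rate $n^{-1/2}$, and it admits sublinear regret whenever sublinear budgets are known.

### 5.2. Why is this not enough?

Theorem 5.1 matches our lower bounds, up to logarithms, when $\Phi\ge1$. Without drift, the ridge algorithm can be polynomially suboptimal for every penalty.

**Proposition 5.2.** Let $16\le d\le n$ and $1\le k\le d$. For every $\lambda>0$, there are a convex class and a distribution on which the ridge algorithm has batch excess $\gtrsim\sqrt{dk}/n$.

## 6. The Blur-and-Select Algorithm

**Algorithm 1 (Blur-and-Select).** The inputs are $2m$ points, an outlier bound $k$, and $\lambda>0$.

1. Let $\widehat F_1,\widehat F_2$ be the mean scores on the two halves. Set $\bar\eta=k/m$ and $a_0=8d\bar\eta^2/\lambda^2$.
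2. **Blur.** Let $\nu$ be the probability measure on $\Theta$ with density proportional to $\exp\big(-\frac d\lambda\widehat F_1(w)-\frac d2\|w\|^2\big)$.
3. **Select.** Let $q$ be the least number with $\nu(\widehat F_2\le q)\ge e^{-a_0}/4$. Let $\mu$ be $\nu$ conditioned on $\{\widehat F_2\le q\}$.
4. Output the mean of $\mu$.

### 6.1. Guarantee for Blur-and-Select

**Theorem 6.1.** For $m\ge2$, Algorithm 1 has batch excess

$$\lesssim\lambda+\frac1{\lambda m}+\bar\eta+\frac{d\bar\eta^3}{\lambda^3m}.$$

### 6.2. The minimax rates

**Theorem 6.2.**

(i) For all $n,d\ge1$ and $\eta\in\{0,1/n,\dots,1\}$,

$$\mathcal E^*\asymp n^{-1/2}+\eta+\min\{\sqrt\eta,(d\eta^3/n)^{1/4}\}.$$

(ii) For all $T,d\ge1$ and $\Phi,\Upsilon\in\{0,\dots,T\}$, we have $\Psi/\log(2T)\lesssim R^*\lesssim\Psi\log(2T)$, where

$$\Psi=\sqrt T+T^{2/3}\Phi^{1/3}+\Upsilon+\min\big\{\sqrt{T\Upsilon},\,(d\Upsilon^3)^{1/4}+(dT\Phi\Upsilon)^{1/3}\big\}.$$

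By (i), reaching excess $\varepsilon$ with $\eta\ll\varepsilon\ll\sqrt\eta$ takes $\asymp\varepsilon^{-2}+d\eta^3\varepsilon^{-4}$ samples. In unbounded dimension, no sample size gives excess of smaller order than $\sqrt\eta$.

### 6.3. The key idea

Outliers move the ridge solution by about $r=\eta/\lambda$. The adversary chooses the direction, so it has $d$ degrees of freedom with which to overfit. The damage is about $r\cdot d/n$.

Blurring spreads the model over a distribution at a cost of $O(\lambda)$ in score. The outliers then change that distribution by only about $dr^2$ nats, and the damage falls to $r\cdot dr^2/n$. Selecting on the second half enforces a small empirical score on data independent of the uncorrupted blur, and it uses only another $O(dr^2+1)$ nats.

### 6.4. Comparison with a non-anticipating adversary

The last term of $\Psi$ requires outliers that depend on later samples. For contrast, we record a consequence of standard online learning results.

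**Proposition 6.3.** Suppose each $X_t$ depends only on $\widetilde X_1,\dots,\widetilde X_t$ and independent randomness. Then one algorithm, which knows neither $\Phi$ nor $\Upsilon$, satisfies

$$\mathbb E\sum_t\mathcal E_{\mathcal D_t}(\theta_t)\lesssim\sqrt{T\log\log(16T)}+T^{2/3}\Phi^{1/3}+\Upsilon .$$

## 7. Conclusions and Future Work

For convex models, the conflict between adaptivity and robustness appears as the product term $(dT\Phi\Upsilon)^{1/3}$. In unbounded dimension, batch learnability does not imply that the desiderata can be met.

Our stream bounds leave logarithmic gaps, and for a fractional budget $0<\Phi<1$ they only bracket the answer. We have not analysed the running time of Algorithm 1. The minimax rates for smooth classes and for learnable non-convex classes remain open.

# APPENDIX

## 8. Lower Bound Proofs from Section 4

We use two elementary facts.

First, $\mathbb R^{16K}$ contains $2^K$ unit vectors with pairwise inner products at most $1/2$. Indeed, two random normalized sign vectors violate this bound with probability at most $e^{-2K}$, and $4^Ke^{-2K}<1$. We call such a family a *code*.

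Second, $N$ independent uniform vectors in an $s$-dimensional space over $\mathbb F_2$ are linearly dependent with probability at most $(2^N-1)2^{-s}$.

### 8.1. Proof of Proposition 4.1

Take $g(\theta,x)=x\theta_1$ on $\{-1,0,1\}$. If $\mathbb EX=\sigma\varepsilon$ with $\sigma=\pm1$, the excess is $\varepsilon(1+\sigma\theta_1)$.

Split time into blocks of length $m$. In each block draw $\pm1$ samples with mean $\sigma\varepsilon$, using a fresh uniform sign $\sigma$. The two laws of a block have Hellinger affinity $(1-\varepsilon^2)^{m/2}$, hence total variation at most $\varepsilon\sqrt m$. If this is at most $1/2$, every round has expected excess at least $\varepsilon/2$.

The choice $m=T$, $\varepsilon=1/(2\sqrt T)$ gives the terms $\sqrt T$ and $n^{-1/2}$. For $\Phi\ge1$, put $a=(\Phi/T)^{1/3}$, $\varepsilon=a/4$ and $m=\lceil a^{-2}\rceil$. The drift is at most $\varepsilon T/m\le\Phi$, and the regret is at least $aT/8$.

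Finally, fix one uniform sign $\sigma$, and let each sample be $\sigma$ with probability $\varepsilon=\Upsilon/(4T)$ and $0$ otherwise. With probability at least $3/4$, the adversary can turn every sample into $0$. For each $t$, with probability at least $1/2$ it can do so and round $t$ is clean. This event is independent of $\sigma$, so each round contributes at least $\varepsilon/2$. The batch case is identical. ∎

### 8.2. Proof of Theorem 4.2

**The class.** Write $\theta=(\theta^1,\dots,\theta^L)$ with $\theta^j\in\mathbb R^{16K}$, ignoring any remaining coordinates. Let $(e_u)$ be a code indexed by $U=\mathbb F_2^K\setminus\{0\}$, and put $r=L^{-1/2}$.

A data point has two fields, either of which may be blank: a *pointer* $(i,v)\in[L]\times U$ and a *probe* $(y_1,\dots,y_L)\in(\mathbb F_2^K)^L$. Its score is

$$g(\theta,x)=-\tfrac12\langle\theta^i,e_v\rangle+\tfrac12\max_{j,u:\ u\cdot y_j=1}\big(\langle\theta^j,e_u\rangle-\tfrac r2\big)_+. \tag{1}$$

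A blank field or an empty maximum contributes zero. The score is convex and 1-Lipschitz.

**The hypotheses.** Put $\alpha=\Upsilon/(16T)$, so that $\alpha\le\delta/16$ and $L\alpha\le1$.

Under $H_0$, draw $u_1,\dots,u_L$ independently and uniformly from $U$. A benign point has pointer $(i,u_i)$ with probability $\alpha$ for each $i$. Independently, it has a probe with probability $\delta$, whose entries $y_i$ are independent and uniform on $u_i^\perp$. There are no outliers.

Under $H_j$, the benign distribution differs in two ways: pointers to block $j$ are blank, and $y_j$ is uniform on $\mathbb F_2^K$. Let $N$ be the number of probes in the stream. If $N\le K-6$, the adversary draws $u_j$ uniformly among the nonzero vectors orthogonal to all $N$ values of $y_j$. It then turns each blank pointer into $(j,u_j)$, independently with probability $\alpha/(1-(L-1)\alpha)$.

**Indistinguishability.** Condition on the probe times, with $N\le K-6$. Under either hypothesis, the $N$ values of $y_j$ are linearly independent with probability at least $31/32$. Given independence, the tuple formed by these values and $u_j$ is uniform on the same set under both hypotheses. This is because each $u_j$ is orthogonal to equally many independent $N$-tuples, and conversely.

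Everything else has the same conditional law. So the joint laws of $(u_1,\dots,u_L,X)$ are within $1/32$ in total variation.

**Excess under $H_0$.** Put $c_j=\langle\theta^j,e_{u_j}\rangle$. At the comparator $(re_{u_j})_j\in\Theta$, the second term of (1) vanishes. Since $\sum_jc_j^2\le1=Lr^2$, we have $\sum_j(r-c_j)^2\le2r\sum_j(r-c_j)$. Therefore

$$\mathcal E(\theta)\ge\frac\alpha2\sum_j(r-c_j)\ge\frac{\alpha r}{64}\,\#\{j:c_j\le3r/4\}. \tag{2}$$

**Excess under $H_j$.** Use the same comparator with block $j$ set to zero. We have $\sum_{i\ne j}(r-c_i)\ge(L-1)r-\sqrt L=-r$. A fresh probe has $u_j\cdot y_j=1$ with probability $1/2$. Hence $c_j>3r/4$ implies

$$\mathcal E(\theta)\ge-\frac{\alpha r}2+\frac{\delta r}{16}\ge\frac{\delta r}{32}. \tag{3}$$

**Concluding the proof.** Let $p_{tj}$ be the probability under $H_0$ that $\theta_t$ has $c_j>3r/4$. If the average of $p_{tj}$ over $t$ and $j$ is at most $1/2$, then (2) gives (a).

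Otherwise, fix $j$ with $\sum_tp_{tj}>T/2$. By Markov's inequality, each of the following events has probability at most $1/16$ under $H_0$:

- $N>K-6$;
- there are more than $\Upsilon$ pointers to block $j$;
- round $t$ has a pointer to block $j$.

So under $H_j$, with probability at least $p_{tj}-3/16-1/32\ge p_{tj}-1/4$, the attack is within budget, round $t$ is clean, and $c_j>3r/4$. Now (3) gives (b). For the batch problem, apply the same argument to its single output. ∎

### 8.3. Proofs of Corollaries 4.3 and 4.5

For Corollary 4.3, assume $\Upsilon\ge1$. If $d<352\Upsilon$, then $(d\Upsilon^3)^{1/4}\le5\Upsilon$ and Proposition 4.1 suffices. Otherwise take

$$L=\Big\lfloor\min\big\{T/\Upsilon,\sqrt{d/(352\Upsilon)}\big\}\Big\rfloor,\qquad\delta=\Upsilon L/T,\qquad K=22\Upsilon L .$$

Both alternatives in Theorem 4.2 give regret $\gtrsim\Upsilon\sqrt L$, as required.

For Corollary 4.5, take the class of Theorem 4.2 with $L=\delta=1$ and $K=16T+6$, acting on the first $16K$ coordinates of $\ell_2$. Form the disjoint union of these domains over all $T$. This gives the stated dichotomy.

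An adaptive and robust algorithm has regret $o(T^\beta)$ on clean i.i.d. streams for some $\beta\in(0,1)$. It therefore has linear regret when $\Upsilon=\lfloor T^c\rfloor$ with $\beta<c<1$, a contradiction. ∎

### 8.4. Proof of Theorem 4.4

**Parameters.** Put

$$\ell=\lceil\log_2(8T)\rceil,\qquad K=\Big\lfloor\frac d{16\ell^2}\Big\rfloor,\qquad\gamma=\frac{\min\{\sqrt{T\Upsilon},(dT\Phi\Upsilon)^{1/3}\}}{15\ell T}\le\frac1{15}.$$

We show $R^*\gtrsim\gamma T$. By Proposition 4.1 we may assume $\gamma T>\max\{\Upsilon,T^{2/3}\Phi^{1/3}\}$. Since $\Upsilon\le T$, this forces $d>(15\ell)^3$. Thus $K\ge4\ell$ and $d\le32\ell^2K$. The definition of $\gamma$ now gives

$$12\ell\gamma^2T\le\Upsilon,\qquad96\ell\gamma^3T^2\le K\Phi\Upsilon. \tag{4}$$

Define

$$m=\lceil2\gamma T/\Phi\rceil,\quad M=\lfloor T/m\rfloor,\quad\delta=\min\{\tfrac14,\tfrac K{8m}\},\quad A=\min\{M,\lfloor\tfrac\Phi{4\delta}\rfloor\}.$$

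From $\gamma^3T>\Phi$ we get $m\le4\gamma T/\Phi\le T/2$ and $\gamma m\ge1$. From (4) and $\Upsilon<\gamma T$ we get $\gamma m\le K/24$, so $\delta\ge\gamma$. Also $M\gamma\le\Phi/2$ and $\Phi/(4\delta)\ge1$. It follows that

$$M\gamma+2A\delta\le\Phi,\qquad A(2\gamma m+\ell)\le\frac{3\ell\gamma^2T}\delta\le\Upsilon,\qquad\frac{\delta A}M\ge\min\Big\{\delta,\frac\Phi{8M}\Big\}\ge\frac\gamma4. \tag{5}$$

The middle bound uses $1/\delta\le\max\{4,32\gamma T/(K\Phi)\}$ and (4).

**The class.** Let $U$ be the set of $K$-tuples $u=(u_1,\dots,u_K)$ of $\ell\times\ell$ matrices over $\mathbb F_2$. Since $16K\ell^2\le d$, there is a code $(e_u)_{u\in U}$ in $\mathbb R^d$.

A point has a pointer $v\in U$ and a probe $(j,y,z)\in[K]\times\mathbb F_2^\ell\times\mathbb F_2^\ell$, either of which may be blank. Its score is

$$g(\theta,x)=-\tfrac12\langle\theta,e_v\rangle+\tfrac12\max_{u:\ u_jy=z}\big(\langle\theta,e_u\rangle-\tfrac12\big)_+ .$$

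**The streams.** There are $M$ epochs of length $m$, using independent randomness. Leftover rounds keep the last benign distribution and are ignored. Each epoch has a direction $u$ and is of one of two types.

- *Quiet.* The direction $u$ is uniform. A benign point has pointer $u$ with probability $\gamma$. Independently, it has a uniform probe with probability $\delta$.
- *Attacked.* Draw $h\in U$ uniformly. Benign points have no pointer. With probability $\delta$ they have a probe $(j,y,h_jy)$, with $(j,y)$ uniform. The adversary sets $u_j=h_j$ for every index $j$ that is not probed during the epoch, and draws the other $u_j$ afresh. It writes pointer $u$ in each round independently with probability $\gamma$.

Consecutive benign distributions differ by at most $\gamma$ in total variation, plus $\delta$ if either epoch is attacked. By (5), any stream with at most $A$ attacked epochs has drift at most $\Phi$.

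**A good event.** Let $\Omega$ be the event that, in every epoch:

1. there are at most $2\gamma m+\ell$ pointers;
2. there are at most $K/2$ probes;
3. for each $j$, the vectors $y$ in the probes with index $j$ are linearly independent.

A binomial variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so $\mathbb P(Z\ge2\mathbb EZ+\ell)\le e^{-\ell}$. Since $2\delta m+\ell\le K/2$, conditions 1 and 2 each fail with probability at most $1/8$. Condition 3 fails with probability at most

$$MK\big((1+\delta/K)^m-1\big)2^{-\ell}\le2\delta T2^{-\ell}\le1/16 .$$

So for each $t\le Mm$, with probability at least $1/2$, the event $\Omega$ holds and round $t$ has no pointer. On $\Omega$, attacking $A$ epochs is within budget by (5).

**Indistinguishability.** The event $\Omega$ depends only on the pointer times, the probe times and the pairs $(j,y)$. These have the same law in both types of epoch. Condition on them, and suppose $\Omega$ holds.

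In an attacked epoch, condition 3 makes the observed values $z$ independent and uniform. They do not involve the unprobed matrices $h_j$. Hence $u$ is uniform and independent of them, exactly as in a quiet epoch.

Thus, on $\Omega$, the joint law of the directions and the first $Mm$ observations does not depend on which epochs are attacked.

**Excess.** Let $c_t=\langle\theta_t,e_u\rangle$, where $u$ is the direction of the current epoch.

In a quiet epoch, $F_{\mathcal D_t}(e_u)=-\gamma/2+\delta2^{-\ell}/4\le-7\gamma/16$, and $F_{\mathcal D_t}(\theta_t)\ge-\gamma c_t/2$. So $c_t\le3/4$ gives excess at least $\gamma/16$.

In an attacked epoch, on $\Omega$, a fresh probe satisfies $u_jy=z$ with probability at least $1/2$. Since $F_{\mathcal D_t}(0)=0$, the event $c_t>3/4$ gives excess at least $\delta/16$.

**Concluding the proof.** On $\Omega$, count the pointer-free rounds $t\le Mm$ with $c_t\le3/4$, and those with $c_t>3/4$. All these rounds are clean. Let $N_0$ and $N_1$ be the two expected counts. Then $N_0+N_1\ge Mm/2\ge T/4$.

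If all epochs are quiet, the expected regret is at least $\gamma N_0/16$. If a uniformly random set of $A$ epochs is attacked, it is at least $\delta AN_1/(16M)\ge\gamma N_1/64$. The larger of these bounds is at least $\gamma T/320$. ∎

## 9. Supporting Lemmas

Consider $n$ independent benign points whose laws have average $P$. Write $\widetilde P$ for their empirical measure and $\widetilde F$ for their mean score. If an $\eta$ fraction of the points is replaced, the observed mean score $\widehat F$ differs from $\widetilde F$ by a $2\eta$-Lipschitz function. This difference oscillates by at most $4\eta$ on $\Theta$.

Let $w^*$ minimize $F_P$ on $\Theta$. For finite convex functions, the subdifferential of an expectation is the expectation of the subdifferentials (Bertsekas, 1973). So we can choose $v(x)\in\partial g(w^*,x)$ with $\langle Pv,w-w^*\rangle\ge0$ for all $w\in\Theta$. Define

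$$B_w(x)=g(w,x)-g(w^*,x)-\langle v(x),w-w^*\rangle,\qquad\zeta=\|\widetilde Pv-Pv\| .$$

For $w\in\Theta$, the quantity $B_w(x)$ lies in $[0,4]$ and is 2-Lipschitz in $w$. Independence gives $\mathbb E\zeta\le n^{-1/2}$.

**Lemma 9.1.** For every $w\in\Theta$:

- (a) $PB_w\le\mathcal E_P(w)$;
- (b) $\widetilde F(w^*)-\widetilde F(w)\le2\zeta$;
- (c) if $PB_w\le2\widetilde PB_w+s$, then $\mathcal E_P(w)\le2(\widetilde F(w)-\widetilde F(w^*))+4\zeta+s$.

*Proof.* Put $l=\langle Pv,w-w^*\rangle\ge0$. Then $\mathcal E_P(w)=PB_w+l$ and $\widetilde F(w)-\widetilde F(w^*)\ge\widetilde PB_w+l-2\zeta$. All three claims follow. ∎

**Lemma 9.2.** For a fixed $f:\mathcal X\to[0,\rho]$ and $a>0$, we have $\mathbb P(Pf>2\widetilde Pf+2\rho a/n)\le e^{-a}$.

*Proof.* For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le1-\mathbb EY/2\le e^{-\mathbb EY/2}$. Apply this to $f/\rho$ at each point, multiply, and use Markov's inequality. ∎

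**Lemma 9.3.** Let $\pi$ have density proportional to $e^{-V}$ on $\Theta$, where $V-\frac d2\|\cdot\|^2$ is continuous and convex.

- (a) For $L$-Lipschitz $f$, we have $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{L^2/(2d)}$. Hence $\pi(f-\mathbb E_\pi f>s)\le e^{-ds^2/(2L^2)}$.
- (b) $\mathbb E_\pi V\le\min V+d$.
- (c) Let $\pi'$ be another such measure, with $V'-V$ being $L$-Lipschitz. Then $\pi'(A)^2\le e^{2L^2/d}\pi(A)$ for every measurable $A$. Moreover, $|\mathbb E_\pi f-\mathbb E_{\pi'}f|\le L/d$ for every 1-Lipschitz $f$.

*Proof.* Part (a) is Gaussian concentration for strongly log-concave measures (Bobkov and Ledoux, 2000).

For (b), normalize $\min V=V(w_0)=0$, and set $V=+\infty$ off $\Theta$. By convexity, $\beta^d\int e^{-\beta V}=\int e^{-\beta V(w_0+z/\beta)}dz$ is nondecreasing in $\beta$. Differentiate at $\beta=1$.

For (c), put $H=V'-V$. Jensen's inequality and (a) give

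$$\mathbb E_\pi(d\pi'/d\pi)^2\le\mathbb E_\pi e^{-2(H-\mathbb E_\pi H)}\le e^{2L^2/d}.$$

The first claim follows by Cauchy–Schwarz.

For the second, let $W$ be the supremum of $|\mathbb E_\pi f-\mathbb E_{\pi'}f|$ over 1-Lipschitz $f$. By (a) and the Donsker–Varadhan inequality, each of the two relative entropies between $\pi$ and $\pi'$ is at least $dW^2/2$. Their sum equals $\mathbb E_\pi H-\mathbb E_{\pi'}H\le LW$. So $W\le L/d$. ∎

## 10. Proofs from Section 5

### 10.1. Proof of Theorem 5.1

Fix a window and use the notation of Section 9. Let $\theta$ and $\widetilde\theta$ be the ridge solutions on the observed and the benign data. Strong convexity and optimality give

$$\|\theta-\widetilde\theta\|\le2\eta/\lambda,\qquad\widetilde F(\theta)-\widetilde F(w^*)\le\lambda/2+4\eta. \tag{6}$$

In particular, replacing one benign point moves $\widetilde\theta$ by at most $2/(\lambda n)$. Exchanging each point in turn with an independent copy shows that $\mathbb E[F_P(\widetilde\theta)-\widetilde F(\widetilde\theta)]\le2/(\lambda n)$. Thus

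$$\mathbb E\,\mathcal E_P(\widetilde\theta)\le\lambda/2+2/(\lambda n).$$

If $\kappa=1$, we use $\mathcal E_P(\theta)\le\mathcal E_P(\widetilde\theta)+2\eta/\lambda$. This case does not need finite dimension.

Suppose $\kappa<1$. The function $\psi_{w,w'}=(B_w-B_{w'})_+$ takes values in $[0,2\|w-w'\|]$. Apply Lemma 9.2 with $a=3d\ln(3n)$ to all pairs in a $1/n$-net of $\Theta$ with at most $(3n)^d$ points. Rounding a pair to the net changes $\psi$ by at most $4/n$. So with probability at least $1-1/(3n)$,

$$P\psi_{w,w'}\le2\widetilde P\psi_{w,w'}+\kappa\|w-w'\|+14/n\qquad\text{for all }w,w'\in\Theta .$$

We have $B_w\le B_{w'}+\psi_{w,w'}$ and $\psi_{w,w'}\le B_w$. Taking $(w,w')=(\theta,\widetilde\theta)$ and using (6) and Lemma 9.1 gives

$$\mathcal E_P(\theta)\le\mathcal E_P(\widetilde\theta)+\lambda+8\eta+4\zeta+2\kappa\eta/\lambda+14/n .$$

In both cases, simultaneously for all corruptions,

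$$\mathcal E_P(\theta)\le Z+8\eta+2\kappa\eta/\lambda ,$$

where $Z\ge0$ depends only on the benign data. Since $2/\sqrt n\le\lambda+1/(\lambda n)$, we have $\mathbb EZ\lesssim\lambda+1/(\lambda n)$. This proves the batch bound.

On a stream, $\mathcal E_{\mathcal D_t}(\theta)\le\mathcal E_P(\theta)+4\,\mathrm{TV}(\mathcal D_t,P)$. Each outlier and each change belongs to at most $n$ windows. So the corruption fractions sum to at most $\Upsilon$, and the total variation distances sum to at most $n\Phi$. The initial rounds cost at most $2n$. ∎

### 10.2. Proof of Proposition 5.2

If $\lambda\ge\sqrt{dk}/n$, take the deterministic score $-\frac12\min\{\lambda,1\}\theta_1$. The ridge solution has $\theta_1\le1/2$, so its excess is at least $\min\{\lambda,1\}/4$.

Otherwise, use the score (1) with $L=1$ and $K=\lfloor d/16\rfloor$, but with

$$r=\min\{1,k/(2\lambda n)\}\ge\tfrac12\sqrt{k/d}.$$

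Benign points have no pointer, and have a uniform probe with probability $\delta=K/(2n)$. With probability at least $1/2$ there are fewer than $K$ probes. The adversary then picks $u\ne0$ orthogonal to all of them and writes pointer $(1,u)$ on $k$ points.

The vector $re_u$ minimizes the pointer term plus the penalty, and every observed hinge term vanishes there. It is therefore the ridge solution. Its excess is at least $\delta r/8\gtrsim\sqrt{dk}/n$. ∎

## 11. Proofs from Section 6

### 11.1. Proof of Theorem 6.1

Let $\widetilde F_1,\widetilde F_2$ be the benign mean scores of the two halves. The symbols $\widetilde P$ and $\zeta$ refer to the second half.

Define $\pi$ like $\nu$, with $\widetilde F_1$ in place of $\widehat F_1$. It is independent of the benign second half. Put $e_\pi=\mathbb E_{w\sim\pi}\mathcal E_P(w)$.

The potentials of $\pi$ and $\nu$ differ by a $(2d\bar\eta/\lambda)$-Lipschitz function. By Lemma 9.3(c), for every corruption and every measurable $A$,

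$$\nu(A)^2\le e^{a_0}\pi(A),\qquad\pi(A)^2\le e^{a_0}\nu(A). \tag{7}$$

**Step 1: the benign blur is accurate.** Lemma 9.3(b) gives $\mathbb E_\pi\widetilde F_1\le\widetilde F_1(w^*)+3\lambda/2$. By Lemma 9.3(c), replacing one point changes $\mathbb E_\pi g(w,x)$ by at most $2/(\lambda m)$, for every $x$. The exchange argument of Section 10.1 then yields

$$\mathbb Ee_\pi\le3\lambda/2+2/(\lambda m). \tag{8}$$

**Step 2: selected models fit the second half.** Put $\xi=\mathbb E_\pi\widetilde F_2-\min_\Theta\widetilde F_2$. Independence and Lemma 9.1(b) give $\mathbb E\xi\le\mathbb Ee_\pi+2/\sqrt m$.

By Markov's inequality, the set $A=\{\widetilde F_2\le\min\widetilde F_2+2\xi\}$ has $\pi(A)\ge1/2$. By (7), $\nu(A)\ge e^{-a_0}/4$, so $q\le\sup_A\widehat F_2$. Consequently, every $w$ with $\widehat F_2(w)\le q$ satisfies

$$\widetilde F_2(w)\le\widetilde F_2(w^*)+2\xi+4\bar\eta. \tag{9}$$

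**Step 3: very few models overfit.** Put $a=3a_0+3\ln m$, $\rho=\sqrt{8a/d}$ and $b(x)=\mathbb E_{w\sim\pi}B_w(x)$. Define

$$\varphi_w=\min\{(B_w-b)_+,\rho\},\qquad\tau(w)=P(B_w-b>\rho).$$

Let $\mathcal B$ be the set of $w$ for which $\tau(w)>1/m$ or $P\varphi_w>2\widetilde P\varphi_w+2\rho a/m$. This set depends only on the benign data.

For each $x$, Lemma 9.3(a) gives $\pi(B_w(x)-b(x)>\rho)\le e^{-d\rho^2/8}=e^{-a}$. Hence $\pi(\tau>1/m)\le me^{-a}$. Given the first half, each $\varphi_w$ is a fixed function, so Lemma 9.2 applies to it. By Fubini's theorem,

$$\mathbb E\pi(\mathcal B)\le2me^{-a}.$$

The definition of $\mu$ and (7) give $\mu(\mathcal B)\le4e^{3a_0/2}\pi(\mathcal B)^{1/2}$ for every corruption. By Jensen's inequality,

$$\mathbb E\sup_{\text{corruptions}}\mu(\mathcal B)\le4e^{3a_0/2}\sqrt{2m}\,e^{-a/2}\le6/m. \tag{10}$$

**Concluding the proof.** Pointwise, $\varphi_w\le B_w\le b+\varphi_w+4\cdot\mathbf 1\{B_w-b>\rho\}$. Also $Pb\le e_\pi$ by Lemma 9.1(a). Therefore, for $w\notin\mathcal B$,

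$$PB_w\le2\widetilde PB_w+e_\pi+(2\rho a+4)/m .$$

By Lemma 9.1(c) and (9), every selected $w\notin\mathcal B$ satisfies

$$\mathcal E_P(w)\le e_\pi+4\xi+8\bar\eta+4\zeta+(2\rho a+4)/m .$$

By convexity, the excess of the output is at most this quantity plus $2\mu(\mathcal B)$. Finally,

$$\frac{\rho a}m=\frac{\sqrt8\,a^{3/2}}{m\sqrt d}\lesssim\frac{d\bar\eta^3}{\lambda^3m}+\frac1{\sqrt m}.$$

Take expectations and use (8), (10) and $2/\sqrt m\le\lambda+1/(\lambda m)$. ∎

### 11.2. Proof of Theorem 6.2

The lower bounds follow from Proposition 4.1, Corollary 4.3 and Theorem 4.4, since $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$.

**Upper bound in (i).** We may assume $n\ge4$. The ridge algorithm with $\lambda=n^{-1/2}+\sqrt\eta$ has excess $\lesssim n^{-1/2}+\sqrt\eta$.

Alternatively, run Algorithm 1 with $m=\lfloor n/2\rfloor$ and $\lambda=n^{-1/2}+(d\eta^3/n)^{1/4}$. Then $\bar\eta\le3\eta$, and the excess is $\lesssim\lambda+\eta$. Use whichever algorithm has the better bound.

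**Upper bound in (ii), for $\Phi=0$.** At time $t$, apply (i) to the first $t$ points, with $\eta=\min\{1,\Upsilon/t\}$. Summing over $t$ gives

$$R^*\lesssim\sqrt T+\Upsilon\log(2T)+\min\{\sqrt{T\Upsilon},(d\Upsilon^3)^{1/4}\log(2T)\}.$$

**Upper bound in (ii), for $\Phi\ge1$.** Put

$$S=T^{2/3}\Phi^{1/3}+\Upsilon+\min\{\sqrt{T\Upsilon},(dT\Phi\Upsilon)^{1/3}\},$$

so that $\Phi\le S\le\Psi$. If $S\ge T$, there is nothing to prove. Otherwise apply Theorem 5.1 with $\lambda=S/T$ and $n=\lceil S/\Phi\rceil\le T$. We have $T\lambda=S$, $\Upsilon\le S$, and

$$\frac T{\lambda n}\le\frac{T^2\Phi}{S^2}\le S,\qquad n(1+\Phi)\le4S,$$

$$\frac{\kappa\Upsilon}\lambda\le\min\Big\{\frac{T\Upsilon}S,\frac{12\,dT\Phi\Upsilon\ln(3T)}{S^2}\Big\}\le12S\ln(3T).$$

This completes the proof. ∎

### 11.3. Proof of Proposition 6.3

For each power of two $n\le T$, run online gradient descent restarted every $n$ rounds. Against any comparator that is constant between restarts, its regret on the observed scores is $O(T/\sqrt n)$ (Zinkevich, 2003). Average these iterates by exponential weights. By convexity, this adds $O(\sqrt{T\log\log(16T)})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

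Replacing observed scores by benign scores costs at most $4\Upsilon$. The output $\theta_t$ depends only on $X_1,\dots,X_{t-1}$, so it is independent of $\widetilde X_t$. Hence $\mathbb Eg(\theta_t,\widetilde X_t)=\mathbb EF_{\mathcal D_t}(\theta_t)$.

In each block, compare with a minimizer for the block's first distribution. These comparators have total excess at most $4n\Phi$. Minimizing $T/\sqrt n+n\Phi$ over the available values of $n$ gives the claim. ∎
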